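# A short proof of the linear convergence of a multiplicative Schwarz method for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badea, Tai, and Wang proved that the multiplicative Schwarz method converges linearly when a strongly convex, Gâteaux differentiable functional is minimized over a closed convex subset of a reflexive Banach space. Their hypotheses are a stable decomposition property and a strengthened Cauchy–Schwarz inequality. This paper proves their theorem in a few lines, under the same hypotheses and with a smaller contraction factor. The hypotheses are also verified for one- and two-level overlapping methods for obstacle problems, discretized by linear elements on quasi-uniform meshes with nodal constraints. There a telescoping formula replaces the inductive construction of the stable decomposition.

**Key words.** domain decomposition, subspace correction, variational inequalities, obstacle problems

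**AMS subject classifications.** 65N55, 65N30, 65K15

## 1. Introduction

Domain decomposition reduces a large problem to a family of small ones. In a multiplicative Schwarz method the small problems are solved in turn, each starting from the result of the previous one. When the solution is constrained to a convex set, every correction changes the set of corrections admissible at the next step, and a convergence analysis has to account for this.

Badea, Tai, and Wang [4, Theorem 3.1] gave such an analysis for strongly convex functionals on reflexive Banach spaces. Under two assumptions on the space decomposition, recalled in section 3, they obtained an explicit linear rate. Our objective is a simpler proof of that theorem in its full generality.

The proof in [4] linearizes the functional at the *end* of a sweep. This leaves a term containing the distance to the solution, which must be converted back into an energy error. The result is a recursion with square roots, which is solved by introducing a parameter and optimizing over it. We linearize at the *start* of the sweep and add the convexity inequalities of the individual steps. The quadratic remainders then add up to exactly the quantity that controls the stable decomposition. Completing one square gives a linear recursion, so the conversion, the square roots, and the optimization all disappear.

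We briefly review related work. For linear problems, multiplicative methods were analyzed in [5], and their exact contraction factor was found in [14]. Convex minimization was treated in [7, 13], and decompositions of the constraint set in [12], whose technique is used in [4]. Later extensions cover multilevel methods for wider classes of functionals [2] and inequalities of the second kind [3].

The closest work is that of Park [11, section 3], who extends the identity of [14] to the sum of a quadratic and a convex functional on a Hilbert space. His Proposition 3.4 gives a contraction factor of the same form as ours. Moreover, his formulas (3.28)–(3.29) contain, in the quadratic case, the cancellation that we use. He reaches it through exact quadratic expansions involving transposed local operators and subgradients. His theory allows nonsmooth terms and inexact solvers, but its quadratic Hilbert space structure is not available in the theorem of [4]. Here the cancellation comes from adding two inequalities, and neither that structure nor an identity for the contraction factor is needed. Our last step, in which a completed square is compared with the energy decrease, is familiar from descent methods; see [9, 10] for recent instances.

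We also shorten the application to obstacle problems. The stable decomposition in [4], which originates in [1], is defined recursively from one partition of unity for each color and is analyzed by two inductions. We use a closed formula based on a single partition of unity. The coarse component is the one of [4], built from the nonlinear interpolation of Tai [12], and we include a proof of its properties.

Section 2 describes the algorithm, and section 3 states the assumptions and the theorem. Section 4 treats obstacle problems. Section 5, which is independent of section 4, proves the theorem.

## 2. Description of the algorithm

Let $V$ be a reflexive Banach space with norm $\|\cdot\|$, let $K\subset V$ be nonempty, closed, and convex, and let $F:V\to\mathbb R$ be convex. The problem is

$$\min_{v\in K}F(v). \tag{2.1}$$

Let $V=V_1+\dots+V_m$ be a decomposition into closed subspaces.

**Algorithm 1.** Choose $u^0\in K$. Given $u^n$, put $w_0=u^n$ and compute, for $i=1,\dots,m$ in turn,

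$$e_i=\operatorname*{arg\,min}_{y\in V_i,\ w_{i-1}+y\in K}F(w_{i-1}+y),\qquad w_i=w_{i-1}+e_i. \tag{2.2}$$

Then set $u^{n+1}=w_m$.

This is Algorithm 2 of [4]. We suppress the dependence of $e_i$ and $w_i$ on $n$.

## 3. The abstract convergence theorem

Suppose that $F$ has a Gâteaux derivative $F':V\to V'$ and that, for some $\kappa>0$,

$$\langle F'(w)-F'(v),w-v\rangle\ge\kappa\|w-v\|^2\qquad\forall v,w\in V. \tag{3.1}$$

Then (2.1) has a unique solution $u$, and each problem (2.2) is uniquely solvable [8, Chapter II]. Reflexivity and closedness are needed only for this. The next two assumptions are those of [4].

*Assumption 1 (stable decomposition).* There is a constant $C_1>0$ with the following property. Whenever $v,w\in K$ and $s_i\in V_i$ satisfy $w+\sum_{j\le i}s_j\in K$ for every $i$, one can find $z_i\in V_i$ such that

$$
\begin{gathered}
\text{(a)}\ \ \sum_i z_i=v-w,\qquad
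\text{(b)}\ \ w+\sum_{j<i}s_j+z_i\in K\ \text{ for every } i,\\
\text{(c)}\ \ \sum_i\|z_i\|^2\le C_1^2\Big(\|v-w\|^2+\sum_i\|s_i\|^2\Big).
\end{gathered}
\tag{3.2}
$$

*Assumption 2 (strengthened Cauchy–Schwarz inequality).* There is a constant $C_2>0$ such that, for all $w_{ij}\in V$, $x_i\in V_i$, and $y_j\in V_j$,

$$\sum_{i,j}\big|\langle F'(w_{ij}+x_i)-F'(w_{ij}),y_j\rangle\big|\le C_2\Big(\sum_i\|x_i\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}. \tag{3.3}$$

**Theorem 3.1.** *Let (3.1) and Assumptions 1 and 2 hold, and put*

$$q=\frac{C_1C_2}{\kappa},\qquad \rho=1-\frac1{1+q^2}.$$

*For every $u^0\in K$ and $n\ge0$, the iterates of Algorithm 1 satisfy*

$$F(u^{n+1})-F(u)\le\rho\,\big(F(u^n)-F(u)\big) \tag{3.4}$$

*and*

$$\|u^n-u\|^2\le\frac2\kappa\,\rho^n\big(F(u^0)-F(u)\big). \tag{3.5}$$

Theorem 3.1 of [4] asserts these two estimates with $\rho$ replaced by

$$\rho^*=1-\frac1{(\sqrt{1+C^*}+\sqrt{C^*})^2},\qquad C^*=\frac{2(1+C_1)C_2}{\kappa}+q^2 .$$

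Since $(\sqrt{1+C^*}+\sqrt{C^*})^2\ge1+4C^*>1+q^2$, we have $\rho<\rho^*$. Hence the theorem above contains that of [4]. Its proof is given in section 5.

## 4. Application to discrete obstacle problems

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polyhedral domain. Write $\|\cdot\|_0$ for the norm of $L^2(\Omega)$ and $|v|_1=\|\nabla v\|_0$. For $f\in H^{-1}(\Omega)$, we minimize

$$F(v)=\tfrac12|v|_1^2-f(v)$$

between two obstacles. With the norm $|\cdot|_1$, condition (3.1) holds with $\kappa=1$. Each term on the left of (3.3) is at most $|x_i|_1|y_j|_1$, so Assumption 2 holds with $C_2$ equal to the number of subspaces. It remains to verify Assumption 1.

### 4.1. Discretization and technical tools

Let $\mathcal T_H$ be a simplicial mesh of $\Omega$ and $\mathcal T_h$ a refinement of it. Both are shape-regular, with element diameters comparable to $H$ and $h\le H$, respectively. Let $S_H\subset S_h\subset H_0^1(\Omega)$ be the corresponding spaces of continuous piecewise linear functions, and let $I_h$ denote nodal interpolation on $\mathcal T_h$. As in the verification in [4, section 4.2], the obstacles are imposed at the fine nodes:

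$$V=S_h,\qquad K=\{v\in S_h:\ \alpha(x)\le v(x)\le\beta(x)\ \text{at every node $x$ of }\mathcal T_h\}.$$

We assume that $K$ is nonempty.

Partition $\Omega$ into subdomains and fix $0<\delta\le H$. Enlarge each subdomain to the interior of the union of the closed fine elements at distance at most $\delta$ from it. Color the enlarged subdomains with $m$ colors so that those of the same color are disjoint, and let $\Omega_i$ be the union of those of color $i$. Set

$$V_0=S_H,\qquad V_i=\{v\in S_h:\ v=0\text{ at all fine nodes outside }\Omega_i\},\quad 1\le i\le m.$$

Generic constants $C$ may depend on $m$, $\Omega$, and the regularity of the meshes, but not on $h$, $H$, $\delta$, $f$, or the obstacles.

There are Lipschitz functions $\theta_1,\dots,\theta_m$ on $\bar\Omega$ with

$$\theta_i\ge0,\qquad\sum_{i=1}^m\theta_i=1,\qquad\theta_i=0\ \text{ on }\Omega\setminus\Omega_i,\qquad|\nabla\theta_i|\le C/\delta .$$

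To obtain them, let $D_i$ be the union of the subdomains of color $i$ before enlargement. Divide the functions $\max\{0,1-\operatorname{dist}(\cdot,D_i)/\delta\}$ by their sum, which is at least $1$.

Write $\|g\|_\delta=|g|_1+\delta^{-1}\|g\|_0$. If $\theta$ is Lipschitz with $0\le\theta\le1$ and $|\nabla\theta|\le C/\delta$, then we have the standard bound

$$|I_h(\theta g)|_1\le C\|g\|_\delta\qquad\forall g\in S_h. \tag{4.1}$$

Indeed, on a fine element $\tau$ with a vertex $p$ we have $I_h(\theta g)=\theta(p)g+I_h((\theta-\theta(p))g)$. The last function is linear and bounded by $Ch\delta^{-1}\max_\tau|g|$, so its gradient is bounded by $C\delta^{-1}\max_\tau|g|$. Now use $|\tau|\max_\tau|g|^2\le C\|g\|_{L^2(\tau)}^2$ and sum over $\tau$.

We also use the classical discrete Sobolev inequality [6, Lemma 2.3]. Scaled to a coarse element $T$ and combined with the Poincaré inequality, it reads

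$$\operatorname{osc}_T g\le C c_d\,H^{1-d/2}\,\|\nabla g\|_{L^2(T)}\qquad\forall g\in S_h. \tag{4.2}$$

Here $\operatorname{osc}$ denotes maximum minus minimum, and

$$c_d=\begin{cases}1,&d=1,\\ (1+\log(H/h))^{1/2},&d=2,\\ (H/h)^{1/2},&d=3.\end{cases}$$

The construction in the following lemma is that of [12] and [4, (4.28)].

**Lemma 4.1.** *For every $g\in S_h$ there is $g_H\in S_H$ such that $g_H(x)$ lies between $0$ and $g(x)$ for every $x\in\bar\Omega$, and*

$$\|g-g_H\|_0+H|g_H|_1\le Cc_dH|g|_1 .$$

*Proof.* For each coarse node $p$, let $\omega_p$ be the union of the closed coarse elements containing $p$. Define $g_H(p)$ as the point of the interval $g(\omega_p)$ nearest to $0$. This value is $0$ if $p\in\partial\Omega$, so these values determine a function $g_H\in S_H$.

Let $x\in T\in\mathcal T_H$, and let $M_T$ be the largest of the numbers $\operatorname{osc}_{\omega_p}g$ over the vertices $p$ of $T$. For each such vertex we have $x\in\omega_p$. Hence $g_H(p)$ lies between $0$ and $g(x)$, and within $M_T$ of $g(x)$. Both properties pass to the convex combination $g_H(x)$. The vertex values differ by at most $2M_T$, so also $|\nabla g_H|\le CM_T/H$ on $T$.

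Since all elements of $\omega_p$ contain $p$, we have $\operatorname{osc}_{\omega_p}g\le2\max_{T'\ni p}\operatorname{osc}_{T'}g$. Shape regularity and (4.2) now give

$$\|g-g_H\|_0^2+H^2|g_H|_1^2\le CH^d\sum_TM_T^2\le CH^d\sum_T(\operatorname{osc}_Tg)^2\le Cc_d^2H^2|g|_1^2.\qquad\square$$

### 4.2. The two-level method

The next lemma supplies the subdomain components for both methods. It takes the place of Lemmas 4.2, 4.3, 4.5, and 4.6 of [4].

**Lemma 4.2.** *Let $v,w_0,\dots,w_m\in K$ with $s_i=w_i-w_{i-1}\in V_i$ for $1\le i\le m$. Then there are $z_i\in V_i$, $1\le i\le m$, such that*

$$\sum_{i=1}^mz_i=v-w_0,\qquad w_{i-1}+z_i\in K,\qquad |z_i|_1\le C\Big(\|v-w_0\|_\delta+\sum_{j=1}^m\|s_j\|_\delta\Big).$$

*Proof.* Put $\eta_i=\sum_{j>i}\theta_j$, so that $\eta_0=1$ and $\eta_m=0$, and define

$$z_i=I_h\big(\eta_{i-1}(v-w_{i-1})-\eta_i(v-w_i)\big). \tag{4.3}$$

The sum of the $z_i$ telescopes to $v-w_0$. The bound follows from (4.1), because $v-w_i=v-w_0-\sum_{j=1}^is_j$. Since $\eta_{i-1}=\theta_i+\eta_i$, at every fine node we have

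$$z_i=\theta_i(v-w_{i-1})+\eta_is_i,\qquad w_{i-1}+z_i=\theta_iv+\eta_iw_i+(1-\eta_{i-1})w_{i-1}.$$

The first identity shows that $z_i\in V_i$. The second writes each nodal value of $w_{i-1}+z_i$ as a convex combination of three admissible values, so $w_{i-1}+z_i\in K$. $\square$

The two-level method uses $V_0,V_1,\dots,V_m$ in this order, so the indices in (3.2) and (3.3) start at $0$.

**Theorem 4.3** (cf. [4, Theorem 4.4]). *In the setting of section 4.1, suppose that the subdomains have diameter at most $CH$. Then $V=V_0+\dots+V_m$ satisfies Assumption 1 with $C_1=Cc_d(1+H/\delta)$.*

*Proof.* Let $v,w,s_0,\dots,s_m$ be as in Assumption 1. Put $w_i=w+s_0+\dots+s_i$, apply Lemma 4.1 to $g=v-w_0$, and set $z_0=s_0+g_H\in V_0$. The functions

$$w+z_0=w_0+g_H\qquad\text{and}\qquad v-g_H$$

lie pointwise between $w_0$ and $v$, so both belong to $K$. Let $z_1,\dots,z_m$ be given by Lemma 4.2 with $v-g_H$ in place of $v$. Their sum is $g-g_H$, and (3.2)(a) and (b) follow.

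For $j\ge1$, the Poincaré–Friedrichs inequality on each enlarged subdomain gives $\|s_j\|_0\le CH|s_j|_1$. Together with the two lemmas, this yields

$$
\begin{aligned}
\sum_{i=0}^m|z_i|_1&\le|s_0|_1+|g_H|_1+C\Big(\|g-g_H\|_\delta+\sum_{j=1}^m\|s_j\|_\delta\Big)\\
&\le Cc_d\Big(1+\frac H\delta\Big)\Big(|g|_1+\sum_{j=0}^m|s_j|_1\Big).
\end{aligned}
$$

Since $|g|_1\le|v-w|_1+|s_0|_1$ and $C$ may depend on $m$, this proves (3.2)(c). $\square$

As $\delta\le H$, the two-level method therefore satisfies (3.4) and (3.5) with

$$\rho=1-\frac1{1+C(c_dH/\delta)^2}.$$

### 4.3. The method without a coarse level

**Theorem 4.4** (cf. [4, Theorem 4.7]). *In the setting of section 4.1, $V=V_1+\dots+V_m$ satisfies Assumption 1 with $C_1=C(1+\delta^{-1})$.*

*Proof.* Apply Lemma 4.2 with $w_0=w$ and $w_i=w+s_1+\dots+s_i$. The Poincaré–Friedrichs inequality on $\Omega$ gives $\|g\|_\delta\le C(1+\delta^{-1})|g|_1$ for all $g\in S_h$, and (3.2) follows. $\square$

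Thus the one-level method satisfies (3.4) and (3.5) with

$$\rho=1-\frac1{1+C(1+\delta^{-2})}.$$

## 5. Proof of Theorem 3.1

We use (3.1) in its usual integrated form,

$$F(x)-F(y)\le\langle F'(x),x-y\rangle-\frac\kappa2\|x-y\|^2\qquad\forall x,y\in V. \tag{5.1}$$

This holds because, by (3.1), the function $t\mapsto F(x+t(y-x))-t\langle F'(x),y-x\rangle-\frac\kappa2t^2\|y-x\|^2$ has a nonnegative derivative on $[0,1]$.

Fix $n$, let $w_i$ and $e_i$ be as in (2.2), and define the nonnegative numbers

$$\varepsilon_n=F(u^n)-F(u),\qquad E=\Big(\sum_i\|e_i\|^2\Big)^{1/2},\qquad R=\big(\|u-u^n\|^2+E^2\big)^{1/2}.$$

Let $z_j\in V_j$ be any vectors with $w_{j-1}+z_j\in K$. The optimality condition for (2.2) is $\langle F'(w_j),e_j\rangle\le\langle F'(w_j),z_j\rangle$. Summing (5.1) over the pairs $(x,y)=(w_j,w_{j-1})$ therefore gives

$$\varepsilon_{n+1}-\varepsilon_n\le\sum_j\langle F'(w_j),z_j\rangle-\frac\kappa2E^2. \tag{5.2}$$

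The choice $z_j=0$ shows that $\frac\kappa2E^2\le\varepsilon_n-\varepsilon_{n+1}$.

Now take the $z_j$ provided by Assumption 1 for $v=u$, $w=u^n$, and $s_j=e_j$. They are admissible in (5.2), their sum is $u-w_0$, and $\sum_j\|z_j\|^2\le C_1^2R^2$. For $(x,y)=(w_0,u)$, inequality (5.1) reads

$$\varepsilon_n\le-\sum_j\langle F'(w_0),z_j\rangle-\frac\kappa2\|u-u^n\|^2. \tag{5.3}$$

Add (5.2) and (5.3), telescope $F'(w_j)-F'(w_0)$, and apply (3.3) with $w_{ij}=w_{i-1}$, $x_i=e_i$, and $y_j=z_j$:

$$\varepsilon_{n+1}\le\sum_{i\le j}\langle F'(w_i)-F'(w_{i-1}),z_j\rangle-\frac\kappa2R^2\le C_1C_2ER-\frac\kappa2R^2 .$$

The right-hand side equals $\frac\kappa2\big(q^2E^2-(R-qE)^2\big)$. Hence

$$\varepsilon_{n+1}\le q^2\,\frac\kappa2E^2\le q^2(\varepsilon_n-\varepsilon_{n+1}),$$

which is (3.4).

Finally, (5.1) with $(x,y)=(u,u^n)$ and the optimality condition $\langle F'(u),u-u^n\rangle\le0$ give $\frac\kappa2\|u^n-u\|^2\le\varepsilon_n\le\rho^n\varepsilon_0$. This is (3.5). $\square$
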